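\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Sample Complexity Exponents of\\ Bilevel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur et al.\ showed that bilevel reinforcement learning (BRL) with continuous states and actions and a Polyak--\L ojasiewicz (PL) lower level reaches squared hypergradient norm $\epsilon$, up to a critic error, from $\tO(\epsilon^{-3})$ samples. Later work obtained $\tO(\epsilon^{-2})$ under nondegeneracy conditions. We determine the optimal exponent of each of the two resources in this count. In dimension $d$, a first-order algorithm needs $\tO(d\,\epsilon^{-\alpha})$ environment transitions, where
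\[
\alpha=\max\Big\{1,\ \frac32-\frac{\ln(1/\gamma)}{\ln C}\Big\}<\frac32 .
\]
Here $\gamma$ is the discount factor and $C$ bounds the one-step likelihood ratio of the policy class. The algorithm also needs $\tO(\epsilon^{-3/2-1/(2p)})$ stochastic gradients of an upper objective with Lipschitz $p$-th derivative. Under the assumptions of Gaur et al.\ the total exponent falls from $3$ to $5/3$, and for preference losses it falls to $\alpha$. There is no error floor. The PL condition is imposed on the return alone, and the optimal policies may form a continuum. We prove that neither exponent can be lowered by a method whose cost is polynomial in $d$.
\end{abstract}

\section{Introduction}

In bilevel reinforcement learning (BRL), a leader chooses a reward, a follower learns an optimal policy for it, and the leader is scored on the resulting pair. Reward shaping and learning from human preferences both have this form \cite{parl,shen}. Gaur, Singh, Bedi, Pasupathy and Aggarwal \cite{source} gave the first sample complexity bound for continuous states and actions. Their main theorem makes the average squared hypergradient $\tO(\epsilon+\epsilon_{\rm approx})$ with $\tO(\epsilon^{-3})$ samples, where $\epsilon_{\rm approx}$ is the approximation error of a critic. The best later bounds that we know are $\tO(\epsilon^{-2})$ \cite{saxena,gaur26}.

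These bounds add up two resources: transitions of the environment and noisy gradients of the leader's objective. We find the optimal exponent of each, and attain both with one algorithm.

\textbf{Key challenges and our approach.} The parameters travel a distance of about $\epsilon^{-1/2}$ during training. A batch of trajectories is informative only near the policy that produced it, so about $M=\epsilon^{-1/2}$ batches of size $1/\epsilon$ seem necessary. We save samples by splitting the return in time. The reward at time $h$ can be estimated for \emph{all} policies from one exploratory batch of size about $\gamma^{2h}C^h/\epsilon$. It can also be estimated along the path from $M$ local batches of total size about $\gamma^{2h}M/\epsilon$. Taking the cheaper option for each $h$ gives the exponent $\alpha$.

The bilevel structure adds two difficulties. The response of the follower depends on second derivatives of the return, so \emph{difference quotients} of gradients must be estimated uniformly. Also, the empirical return need not satisfy the PL condition, and its errors push the policy along the set of optimal solutions. We control this drift by running descent on the solution set itself.

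Our contributions are the following.
\begin{itemize}
\item \textbf{Smaller exponents.} Theorem~\ref{thm:main} uses $\tO(d\epsilon^{-\alpha})$ transitions and $\tO(\epsilon^{-3/2-1/(2p)})$ upper-level gradients. If $\gamma^2C\le1$, the first bound is $\tO(d/\epsilon)$.
\item \textbf{Weaker hypotheses.} We need no critic class, no invertible Hessian and no PL condition on a penalized objective. The theorem even covers a leader who is not indifferent among the optimal policies.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that both exponents are optimal already in polylogarithmic dimension.
\end{itemize}

\section{Related Works}

\begin{table}[t]
\centering\small
\caption{Samples needed for squared stationarity $\epsilon$, without logarithmic factors. The earlier bounds do not display their dependence on $d$. The assumptions of \cite{source} give $p=3$.}
\vspace{2mm}
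\begin{tabular}{|l|l|c|c|c|}
\hline
Reference & Lower level & Error floor & Transitions & Upper-level samples\\ \hline
\cite{source} & PL for all small penalties & yes & $\epsilon^{-3}$ & $\epsilon^{-3}$\\
\cite{saxena} & PL, invertible Hessian & yes & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\cite{gaur26} & local curvature, realizable values & no & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
Theorem~\ref{thm:main} & local PL & no & $d\,\epsilon^{-\alpha}$ & $\epsilon^{-3/2-1/(2p)}$\\
Theorem~\ref{thm:lower} & (lower bounds) & & $\epsilon^{-\alpha}$ & $\epsilon^{-3/2-1/(2p)+o(1)}$\\ \hline
\end{tabular}
\end{table}

All rates in this section refer to the squared gradient norm.

\textbf{Bilevel optimization.} Penalty methods under the PL condition were developed in \cite{kwon,chen}. Xiao, Lu and Chen \cite{galet} introduced a Lagrangian notion of stationarity for PL lower levels, and our residual is of that kind. Finite differences replace Hessian-vector products in \cite{fde}. With generic noisy gradients at both levels, order $\epsilon^{-3}$ is necessary \cite{gu}, and higher smoothness does not bring the exponent below $2$ \cite{pan}. Our gains therefore rely on the structure of the MDP.

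\textbf{Bilevel reinforcement learning.} The closest works are \cite{source} and its two successors. Saxena, Gaur and Aggarwal \cite{saxena} use the Boltzmann form of the regularized optimum, and their bound retains approximation errors. Gaur, Saxena and Aggarwal \cite{gaur26} analyze a single-loop actor-critic with finitely many actions and strong regularization. They evaluate two nearby policies on shared, reweighted trajectories, a device that we also use.

\textbf{Reuse of trajectories.} Uniform evaluation of a policy class from one exploratory batch goes back to Kearns, Mansour and Ng \cite{kmn}. In single-level policy optimization, variance reduction gives the dimension-free rate $\epsilon^{-3/2}$ \cite{xu,paczolay}. Montenegro et al.\ \cite{rtpg} obtain $\tO(d/\epsilon)$ by a covering argument when the importance weights of whole trajectories have bounded variance. We assume only a one-step bound. The threshold $\gamma^2C=1$ also appears in open-loop planning \cite{olop}.

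\textbf{Stochastic nonconvex optimization.} Extrapolated gradient queries exploit higher smoothness in \cite{cm,he}. The single-level upper bound with exponent $3/2+1/(2p)$ is due to He \cite{he}, and our tracker for the upper gradient adapts this idea. The lower bound $\epsilon^{-2}$ for $p=1$ is known in polynomially large dimension \cite{arjevani}. We need logarithmic dimension, and we obtain it by nesting hidden paths of the kind used in \cite{vavasis,bm}.

\section{Problem Formulation}

\textbf{Markov Decision Process (MDP).} The state and action spaces are measurable spaces and may be continuous. The transition kernel and the initial distribution are unknown, and $\gamma\in(0,1)$. The rewards $r_\phi$ and the positive policy densities $\pi_\lambda$ can be evaluated together with their gradients. Write $x=(\phi,\lambda)\in\R^d$. For a regularization weight $\beta\ge0$, put
\[
f_x(s,a)=r_\phi(s,a)-\beta\log\frac{\pi_\lambda(a|s)}{\pi_{\rm ref}(a|s)},\qquad
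J(x)=\E_{\pi_\lambda}\sum_{h\ge0}\gamma^hf_x(s_h,a_h).
\]
The learner may reset the environment and run a policy. Each step counts as one transition.

\textbf{Bilevel reinforcement learning (BRL).} Let $\gap(x)=\sup_{\lambda'}J(\phi,\lambda')-J(x)$. Let $\Lambda^*(\phi)$ be the set of maximizers of $J(\phi,\cdot)$, and let $\mathcal X^*=\{x:\gap(x)=0\}$. The leader minimizes
\[
\Phi(\phi)=\inf_{\lambda\in\Lambda^*(\phi)}G(\phi,\lambda).
\]
At a point $x^*\in\mathcal X^*$, define $Q=-\nabla^2_{\lambda\lambda}J$, $P=\nabla^2_{\lambda\phi}J$ and $v=Q^\dagger\nabla_\lambda G$. Let $\Pi$ be the orthogonal projector onto $\ker Q$. The \emph{residual} is
\begin{equation}\label{eq:R}
R(x^*)=\nabla G(x^*)+\nabla^2J(x^*)\,(0,v)=\big(\nabla_\phi G+P^\top v,\ \Pi\nabla_\lambda G\big).
\end{equation}
It is the gradient of the Lagrangian $G+\ip{v}{\nabla_\lambda J}$ with $v$ held fixed. The first block is the usual hypergradient. The second measures what the leader could gain by moving among optimal policies. In the setting of \cite{source}, $R=(\nabla\Phi,0)$; see Lemma~\ref{lem:geom}(d).

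\textbf{Existing approaches and limitations.} The method of \cite{source} optimizes $J$ and $J-\sigma G$ separately and divides a difference of noisy gradients by $\sigma\approx\sqrt\epsilon$. This forces batches of size $\epsilon^{-2}$ in each of $1/\epsilon$ iterations. The methods of \cite{saxena,gaur26} avoid that amplification but draw new trajectories in every iteration.

\section{Proposed Approach}

\textbf{A two-part model of the return.} For a trajectory drawn from a policy $\pi'$, let
\[
w_h(\lambda)=\prod_{j=0}^h\frac{\pi_\lambda(a_j|s_j)}{\pi'(a_j|s_j)} .
\]
Fix a horizon $H$ and a split time $k\le H$. The \emph{head batch} has $n_{\rm head}$ trajectories from a fixed exploratory policy $\pi_{\rm b}$ and is drawn once. An \emph{anchor} $\bar\lambda$ is a policy parameter with its own batch of $n_{\rm tail}$ trajectories from $\pi_{\bar\lambda}$. Writing $\hat\E$ for a batch average, define
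\begin{align}
\hat J(x)&=\hat\E_{\rm head}\sum_{h<k}\gamma^hw_h(\lambda)f_x(s_h,a_h)+\hat\E_{\bar\lambda}\sum_{k\le h<H}\gamma^hw_h(\lambda)f_x(s_h,a_h),\\
D(x,u)&=\frac{\nabla\hat J(x+\sigma(0,u))-\nabla\hat J(x)}{\sigma}.
\end{align}
To evaluate $\nabla\hat J(x)$ or $D(x,u)$, we use any stored anchor within distance $\rho$ of $\lambda$. If there is none, $\lambda$ becomes a new anchor. Both gradients in $D$ use the same anchor.

\textbf{Algorithm development.} Each iteration of Algorithm~\ref{alg} first brings the policy close to $\Lambda^*(\phi)$. It then computes an approximate multiplier $u$ from gradient differences. Finally it moves both parameters against the estimated residual. The routine \textsc{Track} of Lemma~\ref{lem:track} supplies estimates of $\nabla G$ along the path.

\begin{algorithm}[ht]
\caption{First-order bilevel RL with a shared head and local tails}\label{alg}
\begin{algorithmic}[1]
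\STATE Set $(\phi,\lambda)=x_{\rm init}$ and draw the head batch.
\FOR{$t=0,\dots,T$}
\STATE Repeat $K$ times: $\lambda\gets\lambda+L^{-1}\nabla_\lambda\hat J(\phi,\lambda)$.\label{line:inner}
\STATE $x_t\gets(\phi,\lambda)$, \ $g_t\gets\textsc{Track}(x_t)$, \ $u\gets0$.
\STATE Repeat $K$ times: $u\gets u+L^{-1}[g_t+D(x_t,u)]_\lambda$, where $[\cdot]_\lambda$ is the policy block.\label{line:mult}
\STATE $d_t\gets g_t+D(x_t,u)$, \ $(\phi,\lambda)\gets x_t-\eta d_t$.
\ENDFOR
\STATE Return $x_t$ for a uniform $t<T$. Abort earlier if $(\phi,\lambda)$ has traveled a total distance above $S$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We state each assumption and compare it with \cite{source}. The algorithm there has no projections, so its analysis needs its bounds wherever the iterates go. We make this explicit by working on $\R^d$.

\begin{assump}\label{as:pl}
There are $L\ge1\ge\mu>0$, $\zeta,\Delta>0$ and an integer $p\ge1$ such that:
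\begin{enumerate}
\item $\|\nabla_\lambda J(x)\|^2\ge2\mu\gap(x)$ whenever $\gap(x)\le\zeta$.
\item $J,\nabla J,\nabla^2J$ and $G,\nabla G,\nabla^pG$ are $L$-Lipschitz.
\item $\gap(x_{\rm init})\le\zeta$ and $G(x_{\rm init})-\inf_{\mathcal X^*}G\le\Delta$.
\end{enumerate}
\end{assump}

Assumption 1 of \cite{source}, with its PL inequality read in the usual direction, requires PL for $J-\sigma G$ for all small $\sigma\ge0$. We use only $\sigma=0$, and only on a level set containing the initial point. That assumption also asks for Hessians that are both Lipschitz and smooth, which gives $p=3$. Lipschitz Hessians alone give $p=2$.

\begin{assump}\label{as:score}
For some $B\ge1$ and all $(s,a)$, the quantities $|f_x|$, $\|\nabla f_x\|$ and $\|\nabla\log\pi_\lambda\|$ are at most $B$, and the two gradients are $B$-Lipschitz.
\end{assump}

\begin{assump}\label{as:cover}
There are a known policy $\pi_{\rm b}$ and $C>1$ with $\pi_\lambda(a|s)\le C\pi_{\rm b}(a|s)$ for all $\lambda,s,a$.
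\end{assump}

Both follow from Assumption 3 of \cite{source}, as it is used in Lemma 2 there. In that setting $\pi_\lambda\in[\varepsilon,1]$ and $\pi_{\rm ref}\in[\bar\varepsilon,1]$, so we may take $\pi_{\rm b}=\pi_{\rm ref}$ and $C=1/\bar\varepsilon$. With $A$ actions, every policy class satisfies Assumption~\ref{as:cover} with $C=A$.

\begin{assump}\label{as:oracle}
An oracle call at $x$ returns a fresh unbiased estimate of $\nabla G(x)$ with variance at most $\sigma_G^2$.
\end{assump}

This is Assumption 4 of \cite{source}. We do not use its Assumption 2, which concerns the critic.

Below, $\tO$ hides a constant depending on $p$ and a polynomial in $L$, $1/\mu$, $\zeta^{\pm1}$, $\Delta$, $B$, $\sigma_G$, $1/\gamma$, $1/(1-\gamma)$ and $\log(d/(\epsilon\delta_0))$. It hides no power of $d$ or $C$.

\medskip\noindent\textbf{Main Result:}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:pl}--\ref{as:oracle} hold, let $\epsilon,\delta_0\in(0,1)$, and put $\alpha=\max\{1,\frac32-\log_C\frac1\gamma\}$. With the parameters of Appendix~\ref{app:main}, Algorithm~\ref{alg} has $T=\tO(1/\epsilon)$ and uses at most
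\[
\tO\big(d\,\epsilon^{-\alpha}\big)\ \text{transitions}\qquad\text{and}\qquad\tO\big(\epsilon^{-\frac32-\frac1{2p}}\big)\ \text{oracle calls}.
\]
Let $x_t^*$ be a nearest point to $x_t=(\phi_t,\lambda_t)$ in $\{\phi_t\}\times\Lambda^*(\phi_t)$. With probability at least $1-\delta_0$, the algorithm does not abort, $\|x_t-x_t^*\|^2\le\epsilon$ for all $t$, and
\[
\frac1T\sum_{t<T}\|R(x_t^*)\|^2\le\epsilon .
\]
If $G(\phi,\cdot)$ is constant on each $\Lambda^*(\phi)$, as it is under the assumptions of \cite{source}, the left side equals $\frac1T\sum_{t<T}\|\nabla\Phi(\phi_t)\|^2$.
\end{theorem}

For $p=3$ the total is $\tO(\epsilon^{-5/3}+d\epsilon^{-\alpha})$. The residual is bounded, so taking $\delta_0=\epsilon$ gives a bound of order $\epsilon$ in expectation as well. The running time is polynomial.

\subsection{Proof sketch of Theorem~\ref{thm:main}}

The proof rests on the geometry of $\mathcal X^*$. Facts of the following kind appear in \cite{karimi,kwon,chen,galet}. We prove the local versions that we need. Put $\kappa=L/\mu$.

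\begin{lemma}\label{lem:geom}
Let Assumption~\ref{as:pl} hold and let $x^*\in\mathcal X^*$.
\begin{enumerate}
\item[(a)] If $\gap(x)\le\zeta$, then $\Lambda^*(\phi)\neq\emptyset$ and $\operatorname{dist}(\lambda,\Lambda^*(\phi))\le\sqrt{2\gap(x)/\mu}\le\|\nabla_\lambda J(x)\|/\mu$.
\item[(b)] The nonzero eigenvalues of $Q$ lie in $[\mu,L]$, and $\Pi P=0$. For all $x$, $\|\Pi\nabla_\lambda J(x)\|\le\frac L2\|x-x^*\|^2$.
\item[(c)] For $x\in\mathcal X^*$, $|G(x)-G(x^*)-\ip{R(x^*)}{x-x^*}|\le L\kappa\|x-x^*\|^2$.
\item[(d)] If $G(\phi,\cdot)$ is constant on each $\Lambda^*(\phi)$, then $\Phi$ is differentiable and $R=(\nabla\Phi,0)$. This constancy holds if $J-\sigma G$ is PL with a common constant for all small $\sigma>0$.
\end{enumerate}
\end{lemma}

\textbf{Descent on the solution set.} Suppose all estimates have error at most $\delta\approx\sqrt\epsilon$. By part (b), the policy steps in line~\ref{line:inner} are almost orthogonal to $R$. By part (c), $G(x_t^*)$ then decreases by about $\eta\|R(x_t^*)\|^2$ per iteration. This gives stationarity, and it bounds the length of the path by $\tO(1/\delta)$. Hence only $M=\tO(1/\delta)$ anchors are created.

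\textbf{Estimation error.} The head needs about $d\max\{1,(\gamma^2C)^k\}/\delta^2$ trajectories. The tails together need about $dM\gamma^{2k}/\delta^2$. The choice $C^k\approx M$ makes both $\tO(d\epsilon^{-\alpha})$. The error bounds are uniform in the parameters, so adaptive reuse of the data is harmless.

\subsection{Optimality of both exponents}

An algorithm \emph{solves} a family of instances if, on each of them, it outputs $\phi$ with $\|\nabla\Phi(\phi)\|^2\le\epsilon$ with probability at least $1/2$. It may be randomized, use unlimited computation, and sample a transition from any state-action pair.

\begin{theorem}\label{thm:lower}
Fix $\gamma,\varsigma\in(0,1)$ and integers $A\ge2$, $p\ge1$. There are constants $c,L,\mu,\zeta,\Delta,B,\sigma_G>0$ depending only on these such that the following families exist. Their instances have $A$ actions, satisfy Assumptions \ref{as:pl}--\ref{as:oracle} with $C=A$, and have $G$ constant on each $\Lambda^*(\phi)$.
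\begin{enumerate}
\item[(a)] Let $N\ge1$, $\epsilon\in(0,1)$ and $m=\lceil72\ln(16(N+1)/\epsilon)\rceil$, and suppose $\epsilon m^4\le c$. There is a family with $d=3m+2$ such that any algorithm solving it with at most $N$ oracle calls, even noiseless ones, draws at least $c\,\epsilon^{-\alpha}/m^7$ transitions in expectation on some instance.
\item[(b)] For $\epsilon\le c$, there is a family with $d=O(\log(1/\epsilon))$ that cannot be solved with $\epsilon^{-3/2-1/(2p)+\varsigma}$ oracle calls, whatever the number of transitions.
\end{enumerate}
\end{theorem}

Take $N=\lceil\exp(\ln^2(1/\epsilon))\rceil$ in (a). It follows that no algorithm whose two sample counts are polynomial in $d$ and $1/\epsilon$ has a smaller exponent for either resource. Part (b) has a trivial lower level, so it is also a lower bound for ordinary stochastic optimization.

The restriction to polynomial dependence on $d$ matters. If all $\zeta$-optimal policy parameters lie in a fixed bounded set, then $M$ can be replaced by the $\rho$-packing number of that set. Our proof then gives $\tO(1/\epsilon)$ transitions, multiplied by a factor $(\log(1/\epsilon))^{O(d)}$.

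\section{Trajectory-Based Upper Objectives: A Special Case}

In applications $G$ is often an expectation over trajectories. The oracle can then be dropped, and $\alpha$ governs the entire sample count.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:pl}--\ref{as:cover} hold with $p=1$. Let a known loss $\ell_x$ satisfy the bounds imposed on $f_x$ in Assumption~\ref{as:score}. The stationarity guarantee of Theorem~\ref{thm:main} holds with the following total numbers of samples.
\begin{enumerate}
\item[(i)] If $G(x)=\E_{\pi_\lambda}\sum_h\gamma^h\ell_x(s_h,a_h)$, then $\tO(d\epsilon^{-\alpha})$ transitions suffice.
\item[(ii)] Let $G(x)=\E\,\ell_x(\tau_0,\tau_1,y)$, where $\tau_0,\tau_1$ are independent trajectories of length $H_0$ from $\pi_\lambda$, and the law of the label $y$ given them does not depend on $x$. Then $\tO(d\epsilon^{-\alpha}+dC^{2H_0}\epsilon^{-1})$ transitions and labels suffice, up to a polynomial in $H_0$.
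\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses \textsc{Track} only through $\|g_t-\nabla G(x_t)\|\le\delta$. For (i), apply Lemma~\ref{lem:model} to $\ell$ as well as $f$. For (ii), draw one batch of labeled pairs from $\pi_{\rm b}$. The importance weight of a pair has $2H_0$ factors, has mean one, and is at most $C^{2H_0}$. Bound \eqref{eq:n} without the discount then gives accuracy $\delta$ at all iterates from $\tO(dC^{2H_0}\delta^{-2})$ pairs.
\end{proof}

Case (ii) includes the Bradley--Terry objectives of \cite{source,saxena,gaur26}.

\section{Conclusion}

For BRL with a PL lower level and costs polynomial in the dimension, the optimal exponents are $\alpha$ for transitions and $3/2+1/(2p)$ for upper-level gradients. The method stores its trajectories and pays a factor $d$ in transitions. The margin $3/2-\alpha$ is small when $\gamma$ is close to one, and Theorem~\ref{thm:lower} shows that this is unavoidable. We have not optimized the dependence on $d$, $\mu$ or $1-\gamma$.

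\appendix

\section{Proof of Lemma~\ref{lem:geom}}

(a) Run the flow $\dot\lambda=\nabla_\lambda J(\phi,\lambda)$. The gap decreases, so the PL inequality applies throughout and the gap tends to zero. While the gap is positive,
\[
\frac{d}{dt}\sqrt{\gap}=-\frac{\|\nabla_\lambda J\|^2}{2\sqrt{\gap}}\le-\sqrt{\mu/2}\,\|\dot\lambda\| .
\]
The flow therefore has length at most $\sqrt{2\gap(x)/\mu}$ and converges to a maximizer. The second inequality is the PL condition.

(b) Write $x^*=(\phi,\lambda^*)$. We have $0\preceq Q\preceq LI$. Let $e$ be a unit eigenvector with eigenvalue $q>0$. At $(\phi,\lambda^*+se)$, the gap is $qs^2/2+O(s^3)$ and $\|\nabla_\lambda J\|^2=q^2s^2+O(s^3)$. The PL inequality gives $q\ge\mu$.

The gap is $2L$-Lipschitz. So for small $a$, part (a) gives $\lambda_a\in\Lambda^*(\phi+a)$ with $\|\lambda_a-\lambda^*\|\le\kappa\|a\|$. Then
\[
0=\nabla_\lambda J(\phi+a,\lambda_a)=Pa-Q(\lambda_a-\lambda^*)+O(\|a\|^2).
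\]
Applying $\Pi$ gives $\Pi Pa=O(\|a\|^2)$, hence $\Pi P=0$. Thus $\Pi\nabla_\lambda J$ and its derivative vanish at $x^*$, and Taylor's theorem gives the last claim.

(c) By (b), $\|v\|\le\kappa$. The function $G+\ip v{\nabla_\lambda J}$ equals $G$ on $\mathcal X^*$. Its gradient is $2L\kappa$-Lipschitz and equals $R(x^*)$ at $x^*$. Apply Taylor's theorem.

(d) For $e\in\ker Q$ we have $\nabla_\lambda J(\phi,\lambda^*+se)=O(s^2)$. By (a), $\Lambda^*(\phi)$ contains a point $\lambda^*+se+O(s^2)$. Constancy and (c) give $s\ip{\Pi\nabla_\lambda G}e=O(s^2)$, so $\Pi\nabla_\lambda G=0$. Applying (c) to $(\phi+a,\lambda_a)$ now shows that the first block of $R$ is $\nabla\Phi(\phi)$.

Finally, let $\lambda,\lambda'\in\Lambda^*(\phi)$. The PL inequality for $J-\sigma G$ at $\lambda$ gives
\[
\sigma^2\|\nabla_\lambda G(\phi,\lambda)\|^2\ge2\mu\sigma\big(G(\phi,\lambda)-G(\phi,\lambda')\big).
\]
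Divide by $\sigma$, let $\sigma\to0$, and then exchange $\lambda$ and $\lambda'$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this section $c$ and $\lesssim$ stand for factors polynomial in $L,1/\mu,\zeta^{\pm1},\Delta$. We choose such constants $c_0,c_1,c_2\ge1$ sufficiently large, in that order, and set
\[
\delta=\frac{\sqrt\epsilon}{c_2\ln^2(2/\epsilon)},\quad K=\Big\lceil\kappa\ln\frac{1+\zeta}{\delta^2}\Big\rceil,\quad T=\lceil\delta^{-2}\rceil,\quad\eta=\frac1{c_0K},\quad S=\frac{c_1K}\delta,\quad U=\kappa+K+1 .
\]
Increasing $c_2$ makes $K^2\delta/\sqrt\epsilon$ as small as we wish. Let $H\ge1$ be the least integer with $7B^3U\sum_{h\ge H}(h+1)^2\gamma^h\le\delta/2$, so that $H=\tO(1)$. Put
\[
\rho=\frac1{BH},\qquad\sigma=\frac{\min\{\delta,\rho\}}U,\qquad M=1+\lceil S/\rho\rceil,\qquad k=\min\{H,\lfloor\log_CM\rfloor\},\qquad\vartheta=2\alpha-2 .
\]
The batch sizes are given in Lemma~\ref{lem:model}.

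\paragraph{Sample counts.} Until an abort, all iterates lie in the ball $\mathbb B$ of radius $S$ around $x_{\rm init}$. Successive anchors are more than $\rho$ apart, so there are at most $M=\tO(1/\delta)$ of them. By Lemma~\ref{lem:model}, the number of transitions is at most
\[
H(n_{\rm head}+Mn_{\rm tail})=\tO\big(d(M^\vartheta\delta^{-2}+M)\big)=\tO(d\epsilon^{-\alpha}).
\]
By Lemma~\ref{lem:track}, the number of oracle calls is $\tO(\delta^{-3-1/p})$, as claimed.

Each anchor's batch is drawn after the anchor is chosen, so Lemma~\ref{lem:model} applies conditionally on the past. A union bound shows that, with probability at least $1-\delta_0$, the following estimates all have error at most $\delta$: every $\nabla\hat J$ used in line~\ref{line:inner}, every $D(x_t,u)$ with $\|u\|\le U$, and every $g_t$. We work on this event. Steps 1--4 apply to any part of the run that precedes an abort.

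\paragraph{Step 1: the policy loop.} Suppose line~\ref{line:inner} starts with gap $\gap_0\le\zeta$. A step with gradient estimate $\hat g$ increases $J$ by at least $(\|\nabla_\lambda J\|^2-\|\hat g-\nabla_\lambda J\|^2)/(2L)$. Hence
\[
\gap_{j+1}\le(1-1/\kappa)\gap_j+\delta^2/(2L).
\]
Since $\delta^2\le2\mu\zeta$, the gap stays at most $\zeta$, and $\gap_j\le(1-1/\kappa)^j\gap_0+\delta^2/(2\mu)$. By the choice of $K$ and Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:close}
\gap(x_t)\le2\delta^2/\mu,\qquad\|x_t-x_t^*\|\le2\delta/\mu\le\sqrt\epsilon .
\end{equation}
Smoothness gives $\|\nabla_\lambda J\|^2\le2L\gap$, so step $j$ has length at most $(\sqrt{2L\gap_j}+\delta)/L$. Summing a geometric series, the loop travels a distance $\lesssim\sqrt{\gap_0}+K\delta$.

\paragraph{Step 2: the multiplier loop.} Take $Q,P,v,\Pi$ at $x_t^*$. Write $R_t=R(x_t^*)$ and $\mathcal Hu=(P^\top u,-Qu)$. For $\|u\|\le U$, the Lipschitz Hessian and \eqref{eq:close} give
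\begin{equation}\label{eq:lin}
\|g_t+D(x_t,u)-\nabla G(x_t^*)-\mathcal Hu\|\le2\delta+2\kappa\delta+L(\sigma U+2\delta/\mu)U\lesssim K\delta .
\end{equation}
Without this error, line~\ref{line:mult} would produce
\[
\bar u_j=v-(I-Q/L)^jv+(j/L)\,\Pi\nabla_\lambda G(x_t^*),\qquad\|\bar u_j\|\le\kappa+K .
\]
Since $\|I-Q/L\|\le1$, induction on $j\le K$ shows that the actual iterates satisfy $\|u_j-\bar u_j\|\le cjK\delta\le1$. In particular $\|u_j\|\le U$.

Lemma~\ref{lem:geom}(b) gives $\mathcal H\Pi=0$ and $\|(I-Q/L)^Kv\|\le\kappa\delta^2$. Combining these with \eqref{eq:R} and \eqref{eq:lin},
\begin{equation}\label{eq:dir}
\|d_t-R_t\|\lesssim K^2\delta .
\end{equation}
As $\|R_t\|\le2L\kappa$, we get $\|d_t\|\le3L\kappa$. Therefore $\gap(x_t-\eta d_t)\le2\delta^2/\mu+6L^2\kappa\eta\le\zeta$, and Step 1 applies in the next iteration.

\paragraph{Step 3: descent.} Consider the broken line from $x_t^*$ through $x_t$, $x_t-\eta d_t$ and the next $K$ policy iterates to $x_{t+1}^*$. Let $l_t$ be its length. At $x_t-\eta d_t$ we have $\sqrt{2\mu\gap}\le\|\nabla_\lambda J\|\le L(2\delta/\mu+\eta\|d_t\|)$. Step 1, \eqref{eq:dir} and $\eta\le1/K$ thus give
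\[
l_t\lesssim\eta\|R_t\|+K\delta .
\]
We bound $\ip{R_t}{x_{t+1}^*-x_t^*}$ segment by segment.
\begin{itemize}
\item The first and last segments contribute $\lesssim\delta\|R_t\|$.
\item The outer step contributes at most $-\eta\|R_t\|^2+cK\delta\|R_t\|$.
\item The policy block of $R_t$ lies in $\ker Q$. By Lemma~\ref{lem:geom}(b), each of the $K$ policy steps contributes at most $\|R_t\|(l_t^2/2+\delta/L)$.
\end{itemize}
Using Lemma~\ref{lem:geom}(c) and $\|R_t\|\lesssim1$, we obtain
\[
G(x_{t+1}^*)-G(x_t^*)\le-\eta\|R_t\|^2+c\big(K\delta\|R_t\|+K\eta^2\|R_t\|^2+K^3\delta^2\big),
\]
where $c$ does not depend on $c_0$. Take $c_0\ge4c$ and use $cK\delta\|R_t\|\le\eta\|R_t\|^2/4+c^2K^2\delta^2/\eta$. With a new constant $c$,
\begin{equation}\label{eq:desc}
G(x_{t+1}^*)-G(x_t^*)\le-\tfrac\eta2\|R_t\|^2+cK^3\delta^2 .
\end{equation}

\paragraph{Step 4: summation.} By Step 1, $\|x_0^*-x_{\rm init}\|\lesssim1$, so $G(x_0^*)-\inf_{\mathcal X^*}G\lesssim1$. Let $t'\le T$ be such that $x_{t'}$ has been reached. Summing \eqref{eq:desc} and then applying Cauchy--Schwarz gives
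\[
\sum_{t<t'}\|R_t\|^2\lesssim K+TK^4\delta^2\lesssim K^4,\qquad\sum_{t<t'}l_t\lesssim\eta\sqrt T\,K^2+TK\delta\lesssim K/\delta .
\]
The first policy loop and any unfinished iteration add a distance $\lesssim1$. For large $c_1$ the distance traveled therefore never exceeds $S$, and there is no abort. Taking $t'=T$ gives $\frac1T\sum_{t<T}\|R_t\|^2\lesssim K^4\delta^2$, which is at most $\epsilon$ for large $c_2$. The last assertion of the theorem is Lemma~\ref{lem:geom}(d). \qed

\section{Supplementary Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:model}
There are batch sizes
\[
n_{\rm head}=\tO\big(d(M^\vartheta\delta^{-2}+M)\big),\qquad n_{\rm tail}=\tO\big(d(M^{\vartheta-1}\delta^{-2}+1)\big)
\]
with the following property. Fix an anchor $\bar\lambda$. Exclude an event of probability at most $\delta_0/3$ that depends only on the head batch, and one of probability at most $\delta_0/(3M)$ for the batch of $\bar\lambda$. Then for all $x\in\mathbb B$ with $\|\lambda-\bar\lambda\|\le\rho$ and all $\|u\|\le U$,
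\[
\|\nabla\hat J(x)-\nabla J(x)\|\le\delta,\qquad\Big\|D(x,u)-\frac{\nabla J(x+\sigma(0,u))-\nabla J(x)}\sigma\Big\|\le\delta .
\]
\end{lemma}

\begin{proof}
\emph{Pointwise bounds.} Fix a trajectory and a time $h$, and let
\[
Y_h(x)=\nabla\big(w_h(\lambda)f_x(s_h,a_h)\big)=w_h(\lambda)\Big(f_x(s_h,a_h)\sum_{j\le h}\nabla\log\pi_\lambda(a_j|s_j)+\nabla f_x(s_h,a_h)\Big).
\]
The bracket has norm at most $2B^2(h+1)$ and is $3B^2(h+1)$-Lipschitz. The function $\log w_h$ is $B(h+1)$-Lipschitz. So if $\|x'-x\|\le1/(B(h+1))$, then $|w_h(\lambda')-w_h(\lambda)|\le2B(h+1)w_h(\lambda)\|x'-x\|$. For such $x'$,
\begin{equation}\label{eq:point}
\|Y_h(x)\|\le2B^2(h+1)w_h(\lambda),\qquad\|Y_h(x')-Y_h(x)\|\le7B^3(h+1)^2w_h(\lambda)\|x'-x\| .
\end{equation}
We have $\E w_h=1$ and $\E[w_hf_x(s_h,a_h)]=\E_{\pi_\lambda}f_x(s_h,a_h)$. By \eqref{eq:point} we may differentiate under the expectation, so $\nabla J=\sum_h\gamma^h\E Y_h$. By \eqref{eq:point} and the choice of $H$, the terms $h\ge H$ contribute at most $\delta/2$ to either error.

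\emph{Concentration.} Fix $h<H$. Consider the random vectors $\gamma^hY_h(x)$ and $\gamma^h(Y_h(x+\sigma(0,u))-Y_h(x))/\sigma$, indexed by $(x,u)$. Since $\sigma U\le\rho$, both have norm at most $\Xi\gamma^hw_h(\lambda)$, where $\Xi=7B^3H^2U=\tO(1)$.

Suppose $w_h\le W$ on the index set, which is convex. Then both vectors are bounded by $\Xi\gamma^hW$ and have second moment at most $\Xi^2\gamma^{2h}W$. By \eqref{eq:point} they are $O(\Xi W/\sigma)$-Lipschitz in $(x,u)$.

Put $\delta'=\delta/(2H)$. Take a net of the index set fine enough that the vectors vary by at most $\delta'/4$ between a point and its nearest net point. Take also a $1/2$-net of the unit sphere of $\R^d$. The logarithms of their sizes are $\tO(d)$. Apply Bernstein's inequality to each net point and direction, and take a union bound. The batch averages are then uniformly within $\delta'$ of their means, with the required probability, once the batch size is
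\begin{equation}\label{eq:n}
\tO\Big(d\Big(\frac{\gamma^{2h}W}{\delta^2}+\frac{\gamma^hW}\delta\Big)\Big)\le\tO\Big(dW\Big(\frac{\gamma^{2h}}{\delta^2}+1\Big)\Big).
\end{equation}

\emph{Head and tail.} Let $\nu=\log_C(1/\gamma)$, so that $\vartheta=\max\{0,1-2\nu\}$. For $h<k$, let $x$ range over all of $\mathbb B$ and take $W=C^{h+1}\le M$. Then $\gamma^{2h}W=\gamma^{-2}W^{1-2\nu}\le\gamma^{-2}M^\vartheta$.

For $k\le h<H$, restrict to $\|\lambda-\bar\lambda\|\le\rho$ and take $W=\exp(BH\rho)=e$. Here $k=\lfloor\log_CM\rfloor$, so $\gamma^{2h}\le\gamma^{-2}M^{-2\nu}\le\gamma^{-2}M^{\vartheta-1}$.

These give the stated batch sizes. The $H$ sampling errors sum to at most $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $x_0,\dots,x_T$ be chosen adaptively with $\sum_t\|x_t-x_{t-1}\|\le S$. There is an online routine \textsc{Track} that makes $\tO(\delta^{-3-1/p})$ oracle calls and, with probability at least $1-\delta_0/3$, satisfies $\|g_t-\nabla G(x_t)\|\le\delta$ for all $t$.
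\end{lemma}

\begin{proof}
The routine combines extrapolation \cite{cm,he} with the majority rule of \cite{ny}. Below, $c_p$ denotes constants depending only on $p$.

\emph{The routine.} Let $\mathcal L_0,\dots,\mathcal L_p$ be the Lagrange polynomials of the nodes $0,\dots,p$. Fix a spacing $l$ and an integer $n$. We keep $N_c=\lceil\ln(3(T+1)^2/\delta_0)\rceil$ copies of an estimate, each with its own oracle calls.

At $t=0$, and whenever the path since the last restart is longer than $l$, every copy restarts as the average of $n$ calls at $x_t$. Otherwise write $x_t=x_{t-1}+se$ with $\|e\|=1$ and $0\le s\le l$. If $s>0$, each copy adds
\[
\sum_{j=0}^p\big(\mathcal L_j(s/l)-\mathcal L_j(0)\big)\,\hat g_j,
\]
where $\hat g_j$ is the average of $\lceil ns/l\rceil$ calls at $x_{t-1}+jle$. The output $g_t$ is a copy that lies within $2\delta/3$ of more than half of the copies. If there is no such copy, it is arbitrary.

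\emph{Bias and variance.} The coefficients above are at most $c_ps/l$ in absolute value. The map $r\mapsto\nabla G(x_{t-1}+re)$ is a polynomial of degree $p-1$ plus a remainder of norm at most $Lr^p$. Interpolation reproduces the polynomial. So the mean of the increment is within $c_pLsl^{p-1}$ of $\nabla G(x_t)-\nabla G(x_{t-1})$. Its variance is at most $c_p\sigma_G^2s/(nl)$.

Between restarts, the biases thus sum to at most $c_pLl^p$. The variances, including that of the restart, sum to at most $c_p\sigma_G^2/n$. Choose $l$ of order $(\delta/L)^{1/p}$ and $n=\tO(\delta^{-2})$ so that these sums are at most $\delta/6$ and $V=(\delta/60)^2$.

\emph{Confidence.} Fix $t_0\le t$. Let $Z^{(i)}$ be the noise accumulated by copy $i$ from a restart at $t_0$ until time $t$, frozen before the next restart. Set it to zero if there is no restart at $t_0$.

Given the past and the new point, the increments of the copies are centered and independent. If their variances are at most $V'$, the step multiplies the conditional expectation of $\prod_i(1+\|Z^{(i)}\|^2/V)$ by at most $e^{N_cV'/V}$. The bounds $V'$ are predictable and sum to at most $V$. Dividing the product by these factors gives a supermartingale, so the product has expectation at most $e^{N_c}$.

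If at least half of the copies have $\|Z^{(i)}\|>10\sqrt V=\delta/6$, the product exceeds $10^{N_c}$. This has probability at most $(e/10)^{N_c}\le e^{-N_c}$. Take a union bound over $(t_0,t)$. With the stated probability, more than half of the copies are within $\delta/3$ of $\nabla G(x_t)$ at every time. Each such copy is eligible as output, and any eligible copy is within $2\delta/3$ of one of them.

\emph{Cost.} There are at most $1+S/l$ restarts. Each copy therefore makes at most $n(1+S/l)+(p+1)(nS/l+T)=\tO(\delta^{-3-1/p})$ calls.
\end{proof}

\section{Supplementary Lemmas for Theorem~\ref{thm:lower}}\label{app:hard}

Notation in the last two appendices is local to them. Both lower bounds use one random function. Its approximate stationary points lie at the end of a hidden tube, which is interrupted by $I$ gates. Each gate opens for a secret key. A key is revealed either by a weak signal or by reaching the end of a smaller tube of the same kind.

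\paragraph{Building blocks.} Fix the following $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'>0$ on $(0,1)$.
\item $q$ is odd, equals the identity on $[-2,2]$, is constant on $[3,\infty)$, and has $0\le q'\le1$. It acts on vectors coordinatewise. For $X\in\R^m$ put $W(X)=\sum_j\int_0^{X_j}q$.
\item $a$ and $b$ take values in $[0,1]$. The function $b$ is supported in $[0.1,0.9]$ and equals $1$ on $[0.2,0.8]$. The function $a$ is supported in $[0.25,0.75]$ and equals $1$ on $[0.35,0.65]$.
\end{itemize}
Let $m,I,n\ge1$ be integers. Define $V_0$ and $V_1$ by $V_0(0)=0$, $V_1(-1)=1$ and
\[
V_0'(\theta)=-1+2\psi(\theta-I),\qquad V_1'(\theta)=2\psi(\theta+1)\psi(I+2-\theta).
\]
Then $1\le V_1\le9I$ and $V_0\ge-I-1$. Also $V_0'+V_1'\ge1$ on $[0,\infty)$.

\paragraph{The function.} Consider words $\iota$ over $\{1,\dots,I\}$ of length at most $n$. Words of length $n$ are \emph{leaves}. Each nonempty word has two secrets $w_\iota,z_\iota\in\{\pm1\}^m$, all independent and uniform.

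Let $|\iota|<n$ and set $w_{\iota0}=0$. On \emph{segment} $i\in\{1,\dots,I\}$ write $\theta=i-1+s$ with $s\in[0,1]$, and put
\begin{align*}
c_\iota(\theta)&=(1-\psi(5s-2))\,w_{\iota,i-1}+\psi(5s-2)\,w_{\iota i},\\
\Gamma_\iota(\theta,Y)&=1-a(s)+a(s)\,\psi\big(4\ip{z_{\iota i}}{q(Y)}/m-2\big).
\end{align*}
Outside $[0,I]$, extend the center $c_\iota$ by constants and the gate $\Gamma_\iota$ by $1$. The tube and the marker of its end are
\[
\Psi_\iota(\theta,X)=\psi\Big(2-\frac{32\|X-c_\iota(\theta)\|^2}m\Big),\qquad
E_\iota(\theta,X)=\psi(4(\theta-I)+1)\,\psi\Big(3-\frac{32\|X-w_{\iota I}\|^2}m\Big).
\]
For leaves set $E_\iota\equiv1$.

The variables are $\xi_\ell=(\theta_\ell,X_\ell,Y_\ell)\in\R^{1+2m}$ for $0\le\ell<n$. The functions $\Psi_\iota,\Gamma_\iota,E_\iota$ with $|\iota|=\ell$ are evaluated at $\xi_\ell$. For $\iota=(i_1,\dots,i_\ell)$ let $b_\iota=\prod_{j<\ell}b(\theta_j-i_{j+1}+1)$. For distinct words of equal length, these functions have disjoint supports.

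Let $c_\star\le1/2$ be a small absolute constant and let $\varrho=c_\star/I$. Put $\tau=c_\star$ if $n=1$, and $\tau=\varrho^2$ otherwise. Define
\begin{equation}\label{eq:F}
F=\sum_{\ell=0}^{n-1}\varrho^\ell\Big[V_0(\theta_\ell)+\frac{c_\star W(X_\ell)+\tau W(Y_\ell)}m+\sum_{|\iota|=\ell}b_\iota V_1(\theta_\ell)(1-\Psi_\iota\Gamma_\iota)\Big]+\sum_{\iota\ne\emptyset}t_\iota ,
\end{equation}
where the \emph{tilt} of a word of length $\ell+1$ is
\[
t_\iota=-\varrho^\ell\,\frac\tau m\,b_\iota E_\iota\ip{z_\iota}{q(Y_\ell)} .
\]
We have $F(0)=0$ and $F\ge-O(I)$.

The maps $(X-c_\iota(\theta))/\sqrt m$, $\ip z{q(Y)}/m$ and $W/m$ have derivatives of each fixed positive order bounded independently of $m$ and $I$. The first map is bounded on the support of $\Psi_\iota$, and the same reasoning applies to $E_\iota$. Hence each bracket in \eqref{eq:F} has derivatives $O(I)$. A tilt of a word of length $\ell+1$ has derivatives $O(\varrho^\ell\tau)$. These constants depend only on $n$ and the order.

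\begin{lemma}\label{lem:stat}
Let $\omega=\tau/(8m)$. If $\|\nabla_{\xi_\ell}F\|\le\varrho^\ell\omega$ for all $\ell$, then $\theta_0\ge I$ and $\|X_0-w_I\|^2\le m/16$.
\end{lemma}

\begin{proof}
We show by downward induction on $\ell=|\iota|$ that $b_\iota=1$ implies $E_\iota=1$ at the given point. The case of the empty word is the lemma. The claim is trivial for leaves.

Let $\ell<n$ and $b_\iota=1$. As a function of $\xi_\ell=(\theta,X,Y)$ alone,
\[
\varrho^{-\ell}F=V_0(\theta)+V_1(\theta)(1-\Psi_\iota\Gamma_\iota)+Z .
\]
The nonconstant part of $Z$ consists of the two $W$ terms, the tilts $t_\iota$ and $t_{\iota i}$, and the terms of deeper levels, all divided by $\varrho^\ell$. The tilt $t_\iota$ is present only if $\ell\ge1$, and it then contributes $E_\iota$ times a coefficient of size at most $3\varrho$. Deeper levels depend on $\xi_\ell$ only through $b(\theta-i+1)$, with coefficients of total size $O(\varrho I)$. Therefore, with absolute constants,
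\begin{equation}\label{eq:Z}
|\partial_\theta Z|=O(c_\star),\qquad\|\nabla_XZ\|=O(c_\star/\sqrt m).
\end{equation}

\emph{The gate is open.} Suppose $\theta$ lies in segment $i$ with $s\in[0.2,0.8]$. Then $b_{\iota i}=1$, so $E_{\iota i}=1$ by induction. Write $z=z_{\iota i}$. The derivative of $\varrho^{-\ell}F$ in $Y_j$ is
\[
\frac\tau m\big(q(Y_j)-(1+e)z_jq'(Y_j)\big),
\]
where $e\ge0$ comes from the gate. Hence $y=z_jY_j$ satisfies $q(y)\ge q'(y)-1/8$. This forces $y\ge-1/8$. Then either $y>2$ or $q'(y)=1$, and in both cases $q(y)\ge7/8$. Thus $\ip z{q(Y)}\ge7m/8$, and $\Gamma_\iota=1$ near the point. For every other $\theta$, $\Gamma_\iota=1$ near the point because of the support of $a$.

\emph{Moving along the tube.} The direction $(1,c_\iota'(\theta),0)$ has norm $O(\sqrt m)$, and the derivative of $\Psi_\iota$ along it is zero. By \eqref{eq:Z}, for small $c_\star$,
\begin{equation}\label{eq:along}
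|V_0'(\theta)+V_1'(\theta)(1-\Psi_\iota)|\le O(c_\star+\omega\sqrt m)\le1/2 .
\end{equation}

Suppose $\theta\le0$. Then $c_\iota=0$ and $E_\iota$ vanishes nearby. The $X$-gradient is $e'X+c_\star q(X)/m$ for some $e'\ge0$, and the two terms have the same sign in each coordinate. So $\|q(X)\|\le m\omega/c_\star\le1/8$, which gives $\Psi_\iota=1$. As $V_0'=-1$, this contradicts \eqref{eq:along}.

Suppose $0\le\theta\le I$. Then \eqref{eq:along} reads $|1-2\Psi_\iota|\le1/2$. So $\|X-c_\iota\|^2\ge m/32$, and $\psi'$ at the argument of $\Psi_\iota$ exceeds an absolute positive constant. Hence $\|\nabla_X(V_1\Psi_\iota)\|=\Omega(1/\sqrt m)$. For small $c_\star$ this exceeds $\omega+\|\nabla_XZ\|$, a contradiction.

Thus $\theta>I$. Since $V_0'+V_1'\ge1$, \eqref{eq:along} gives $\Psi_\iota>0$. So $\|X-w_{\iota I}\|^2<m/16$ and $E_\iota=1$.
\end{proof}

\paragraph{Cutting at a leaf.} Fix a leaf $\iota=(i_1,\dots,i_n)$ and let $\iota_\ell$ be its prefix of length $\ell$. Obtain $F^\iota$ from $F$ by making two changes for each $\ell<n$, with $i=i_{\ell+1}$:
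\begin{itemize}
\item Delete the tilt $t_{\iota_{\ell+1}}$.
\item Replace $\Psi_{\iota_\ell}\Gamma_{\iota_\ell}$ by $(1-a(s))\Psi_{\iota_\ell}$ for $\theta_\ell\in[i-1,i-\frac12]$, and by $0$ for $\theta_\ell\ge i-\frac12$.
\end{itemize}
The function $F^\iota$ is smooth. It does not involve the secrets
\[
\Sigma_\iota=\{z_{\iota_{\ell+1}},\ w_{\iota_\ell j}:\ \ell<n,\ j\ge i_{\ell+1}\}.
\]
Indeed, the center does not move on the part of $[i-1,i-\frac12]$ where $a<1$, and $E_{\iota_\ell}$ occurs only in a deleted tilt.

Call a point \emph{$\iota$-revealing} if, for some $\ell<n$,
\begin{equation}\label{eq:rev}
\ip{z_{\iota_{\ell+1}}}{q(Y_\ell)}\ge\frac m2,\qquad\text{or}\qquad\theta_\ell\ge i_{\ell+1}-0.4\ \text{ and }\ \|X_\ell-c_{\iota_\ell}(\theta_\ell)\|^2\le\frac m{10}.
\end{equation}
The other points form an open set, and there $F=F^\iota+t_\iota$. To check this, fix $\ell$ and $i=i_{\ell+1}$. The gate equals $1-a(s)$ on segment $i$, so it vanishes for $s\in[0.5,0.6]$. The tube vanishes for $\theta_\ell\ge i-0.4$. Finally, $E_{\iota_\ell}=0$.

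A fixed point is $\iota$-revealing with probability at most $2ne^{-m/72}$ over $\Sigma_\iota$. For the first event in \eqref{eq:rev}, Hoeffding's inequality and $|q|\le3$ give $e^{-m/72}$. In the second event, the center is a convex combination of at most two vectors of $\Sigma_\iota$, one of which has weight at least $1/2$. Condition on the other. Each coordinate of $X_\ell-c_{\iota_\ell}(\theta_\ell)$ then independently has absolute value at least $1/2$ with probability at least $1/2$. The event allows at most $0.4m$ such coordinates, so its probability is at most $e^{-m/50}$.

\begin{lemma}\label{lem:info}
Let $m\ge72\ln(16n(N+1))$. Suppose an algorithm queries at most $N$ points and, with probability at least $1/2$, outputs a point satisfying the hypothesis of Lemma~\ref{lem:stat}. Some of its requests are designated \emph{probes} of a leaf, and each request probes at most one leaf. Suppose that for each leaf $\iota$ there are two modified experiments $\mathbb P'$ and $\mathbb P''$ such that:
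\begin{enumerate}
\item $\mathbb P'$ agrees with the true experiment $\mathbb P$ until a $\iota$-revealing point is queried.
\item Given the secrets and the past, responses have the same law under $\mathbb P'$ and $\mathbb P''$, except at probes of $\iota$, where their KL divergence is at most $\chi$.
\item Under $\mathbb P''$ the transcript is independent of $\Sigma_\iota$.
\end{enumerate}
Then the expected number of probes is at least $I^n/(64\chi)$.
\end{lemma}

\begin{proof}
Count the output as a last query, and let $n_0=\lfloor1/(8\chi)\rfloor$. Let $\mathcal E$ be the event that a $\iota$-revealing point is queried while at most $n_0$ probes of $\iota$ have been answered.

By condition 1, $\mathbb P(\mathcal E)=\mathbb P'(\mathcal E)$. Stop the transcript just before probe $n_0+1$ of $\iota$ is answered. By condition 2 and the chain rule, the laws of the secrets and the stopped transcript under $\mathbb P'$ and $\mathbb P''$ have divergence at most $1/8$. Pinsker's inequality gives $\mathbb P'(\mathcal E)\le\mathbb P''(\mathcal E)+1/4$. By condition 3, $\mathbb P''(\mathcal E)\le2n(N+1)e^{-m/72}\le1/8$.

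By Lemma~\ref{lem:stat}, a successful output is $\iota$-revealing. So with probability at least $1/2-3/8$, leaf $\iota$ is probed at least $n_0+1\ge1/(8\chi)$ times. Sum over the $I^n$ leaves.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In both parts $\beta=0$, $x_{\rm init}=0$, and $\pi_{\rm b}$ is uniform. The instances are indexed by the secrets. A lower bound on the average cost therefore holds for some instance.

\subsection{Part (a): transitions}

Take $n=1$ and $\delta=8m^2\sqrt\epsilon/c_\star$. The hypothesis $\epsilon m^4\le c$ lets us make $\delta$ as small as we wish. Put $k=\lfloor\log_A(1/\delta)\rfloor$ if $\gamma^2A>1$, and $k=1$ otherwise. Let $I=A^k$. Then $1\le k\le m$ and $\delta I\le1$.

Write $F=F_0-\frac{c_\star}m\ip{z(\theta)}{q(Y)}$, where $z(\theta)=\sum_ib(\theta-i+1)z_i$. We build an MDP in which the follower's response supplies the tilts. The parameters are $\phi=(\phi_1,X,Y)$, with $\theta=\phi_1/m$, and $\lambda=(\lambda_1,\lambda_2)\in\R\times\R^m$. Let $\tilde\lambda_2=\psi(2-2\|\lambda_2\|^2)\lambda_2$. It has norm at most $1$ and equals $\lambda_2$ when $\|\lambda_2\|^2\le1/2$.

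\paragraph{The dynamics.} At time $0$ the state is $(\varpi,u)$, uniform on $[-1,1]\times[0,2\pi]$. At time $1$ it is a fixed state $\circ$. The next $k$ actions select one of the $I$ leaves of a deterministic $A$-ary tree. If they select leaf $i$, the state at time $k+2$ is $(i,o)$. Here $o\in\{\pm1\}^m$ has independent coordinates and mean $\upsilon z_i$, with $\upsilon$ fixed below. The process then enters an absorbing state, where the policy is uniform.

\paragraph{Policies and rewards.} Let $\mathsf e(\mathsf a)$ equal $1$ for the first action, $-1$ for the second, and $0$ for all others. At the three kinds of state in the table, set $\pi_\lambda(\mathsf a|\cdot)=(1+\mathsf e(\mathsf a)g_\lambda)/A$ and $r_\phi(\cdot,\mathsf a)=\mathsf e(\mathsf a)\bar r_\phi$. The mean reward is then $2g_\lambda\bar r_\phi/A$. All other rewards are zero.
\[
\begin{array}{c|c|c}
\text{state}&g_\lambda&\bar r_\phi\\ \hline
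(\varpi,u)&\frac12\cos(\varpi\lambda_1+u)&\cos(\varpi\phi_1+u)\\
\circ&-q(\|\lambda_2\|^2)/6&1\\
(i,o)&\ip{\tilde\lambda_2}o/(2\sqrt m)&b(\theta-i+1)
\end{array}
\]
For the tree, put $S_0=1$, $S_I=0$, and $S_i(y)=\psi(10(y-i)+\frac12)$ for $0<i<I$. The functions $\Theta_i=S_{i-1}-S_i$ form a partition of unity, and $\Theta_i=1$ on $[i-0.95,i-0.05]$. The $j$-th action in the tree equals $\mathsf a$ with probability
\[
\frac1{2kA}+\Big(1-\frac1{2k}\Big)\sum_i\Theta_i(\lambda_1/m)\,\mathbf 1\{\mathsf a\text{ is the $j$-th action on the way to leaf }i\}.
\]
Let $p_i(\lambda_1)$ be the probability of reaching leaf $i$. It is at most $p_*=(1-\frac1{2k}+\frac1{2kA})^k$, with equality when $\Theta_i(\lambda_1/m)=1$. Also $p_*\ge1/2$.

The tree probabilities are at least $1/(2mA)$, and their derivatives of order $j$ are $O(m^{-j})$. Since $k\le m$, their logarithms and the $p_i$ have bounded derivatives of each fixed order. Together with $|g_\lambda|\le1/2$, this gives Assumption~\ref{as:score}.

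Set $\upsilon=2\delta/(3p_*\gamma^{k+1})$. If $\gamma^2A>1$, then $\gamma^{-k}\le\sqrt I\le\delta^{-1/2}$. Otherwise $k=1$. In both cases $\upsilon\le1$ for small $\delta$.

\paragraph{The lower level.} With $\sinc y=(\sin y)/y$, adding the three mean rewards gives
\[
A\,J=\frac12\sinc(\lambda_1-\phi_1)-\frac\gamma3q(\|\lambda_2\|^2)+\frac{2\gamma\delta}{3\sqrt m}\sum_i\frac{p_i(\lambda_1)}{p_*}\,b(\theta-i+1)\ip{\tilde\lambda_2}{z_i}.
\]
Its derivatives up to order three are $O(1)$.

Consider the convex set $\mathcal K=\{\lambda:|\lambda_1-\phi_1|\le1/20,\ \|\lambda_2\|^2\le1/2\}$. There $p_i=p_*$ whenever $b(\theta-i+1)\ne0$. So on $\mathcal K$,
\[
A\,J=\frac12\sinc(\lambda_1-\phi_1)-\frac\gamma3\Big\|\lambda_2-\frac{\delta z(\theta)}{\sqrt m}\Big\|^2+\frac{\gamma\delta^2\|z(\theta)\|^2}{3m}.
\]
This is strongly concave in $\lambda$. Its maximum is at least $1/2$ and is attained at $\lambda^*(\phi)=(\phi_1,\delta z(\theta)/\sqrt m)$.

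Outside $\mathcal K$ we have $AJ\le\frac12-c_\gamma+\delta$, where $c_\gamma=\min\{(1-\sinc\frac1{20})/2,\ \gamma/6\}$. Take $\delta\le c_\gamma/2$ and $\zeta=c_\gamma/(4A)$. Then $\gap\le\zeta$ implies $\lambda\in\mathcal K$. So $\lambda^*(\phi)$ is the unique maximizer, and strong concavity gives the PL inequality. Also $\gap(0)=0$.

\paragraph{The upper level.} Let
\[
G(\phi,\lambda)=\delta F_0(\theta,X,Y)-\frac{c_\star}{\sqrt m}\ip{\tilde\lambda_2}{q(Y)},
\]
with a noiseless oracle. Since $\delta I\le1$, the derivatives of $G$ of orders $1$ to $p+1$ are $O(1)$, and $G(0)-\inf G=O(1)$. All the assumptions therefore hold with constants independent of $\epsilon$ and $N$.

Substituting $\lambda^*(\phi)$ gives $\Phi=\delta F$. Thus $\|\nabla\Phi\|^2\le\epsilon$ implies $\|\nabla F\|\le m\sqrt\epsilon/\delta=\omega$.

\paragraph{Counting.} A probe of leaf $i$ is a sample of the transition into a state $(i,o)$. These are the only transitions whose law depends on the secrets.

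In $\mathbb P'$, replace $F_0$ in $G$ by its cut at $i$, that is, by $F^i$ with all tilts deleted. In $\mathbb P''$, also make $o$ uniform at leaf $i$. The conditions of Lemma~\ref{lem:info} hold with $\chi=m\upsilon^2$. The expected number of transitions is therefore at least
\[
\frac I{64m\upsilon^2}=\Omega\Big(\frac{(\gamma^2A)^k}{m^5\epsilon}\Big).
\]
If $\gamma^2A\le1$, then $k=1$ and $\alpha=1$, and the claim follows. Otherwise
\[
(\gamma^2A)^k=I^{2\alpha-2}\ge(A\delta)^{-(2\alpha-2)}=\Omega(\epsilon^{1-\alpha}/m^2),
\]
which gives $\Omega(\epsilon^{-\alpha}/m^7)$. \qed

\subsection{Part (b): oracle calls}

Fix $n\ge2$, to be chosen in terms of $\varsigma$. Let $N\le\epsilon^{-2}$ bound the number of calls, and put $m=\lceil72\ln(32n/\epsilon^2)\rceil$.

Use a one-state MDP with zero reward, $\lambda\in\R$, and $\pi_\lambda$ uniform. Then $J\equiv0$, and transitions carry no information. Let $\phi=(\phi_0,\dots,\phi_{n-1})$ and
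\[
G(\phi,\lambda)=\Phi(\phi)=\frac1I\,F\Big(\frac{\phi_0}{l_0},\dots,\frac{\phi_{n-1}}{l_{n-1}}\Big),\qquad l_\ell=\varrho^{\ell/(p+1)} .
\]
The dimension is $d=n(2m+1)+1$. The oracle adds independent centered Gaussian noise of variance $1/d$ to each coordinate, so $\sigma_G=1$.

\paragraph{Smoothness.} Let $1\le j\le p+1$. The bracket of level $\ell$ in \eqref{eq:F} involves only $\xi_0,\dots,\xi_\ell$. It contributes $O(\varrho^\ell l_\ell^{-j})=O(1)$ to the $j$-th derivative of $G$. A tilt of a word of length $\ell+1$ involves no variable beyond $\xi_{\ell+1}$, so it contributes $O(\varrho^{\ell+2}l_{\ell+1}^{-j})=O(1)$. Also $G(0)-\inf G=O(1)$. Hence the assumptions hold with constants depending only on $n$ and $p$.

\paragraph{Choice of $I$.} Put $\delta=\varrho^{np/(p+1)}$. Let $I$ be the largest integer for which $\delta\varrho^3\ge8m\sqrt\epsilon$. For small $\epsilon$ it exists, and $\delta\varrho^3=O(m\sqrt\epsilon)$. Since $\varrho^3\ge\delta^{6/n}$, we get $\delta^{1+6/n}=O(m\sqrt\epsilon)$.

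Suppose $\|\nabla\Phi\|^2\le\epsilon$. Using $I\varrho\le1$ and $\delta l_\ell\le\varrho^\ell$, we find that for every $\ell<n$,
\[
\|\nabla_{\xi_\ell}F\|\le Il_\ell\sqrt\epsilon\le\frac{Il_\ell\,\delta\varrho^3}{8m}\le\varrho^\ell\omega .
\]
So a successful output satisfies the hypothesis of Lemma~\ref{lem:stat}.

\paragraph{Counting.} A probe of a leaf $\iota$ is a call at a point where $b_\iota\ne0$. Let $\mathbb P'$ use $F^\iota+t_\iota$ in place of $F$, and let $\mathbb P''$ use $F^\iota$.

Since $b_\iota\ge0$ is smooth, $\nabla t_\iota$ vanishes wherever $b_\iota=0$. Elsewhere $\|\nabla_\phi t_\iota\|=O(\varrho^{n+1}/l_{n-1})=O(\delta)$. The conditions of Lemma~\ref{lem:info} thus hold with $\chi=O(d\delta^2)=O(m\delta^2)$. As $I^n=\Omega(\varrho^{-n})=\Omega(\delta^{-1-1/p})$, any algorithm that solves the family has
\[
N\ge\Omega\big(\delta^{-3-1/p}/m\big)\ge\Omega\Big(m^{-1}\,(m\sqrt\epsilon)^{-\frac{3+1/p}{1+6/n}}\Big).
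\]
Choose $n$ with $\frac{3+1/p}{2(1+6/n)}>\frac32+\frac1{2p}-\varsigma$. Since $m=O(\log(1/\epsilon))$, the right side exceeds $\epsilon^{-3/2-1/(2p)+\varsigma}$ for all small $\epsilon$. \qed

\end{document}
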